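# Multitask Learning with Nonlinear Output Relations: Rates in the Total Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known relation among the outputs of several tasks should allow them to share data. For $T$ tasks with $n$ examples each and predictions constrained to a set $\mathcal C$, Ciliberto, Rudi, Rosasco and Pontil proved an excess risk bound of order $n^{-1/4}\log T$, in which $\mathcal C$ enters only through its radius. Under the same regularity assumption, we give an estimator with excess risk $O(\Gamma(\mathcal C)(nT)^{-1/4})$, where $\Gamma$ is a chaining functional. This always removes the logarithm, and gains up to a further factor $T^{1/4}$. For linear losses we determine the minimax risk of every compact constraint set within a factor $\log T$, even with one example per task. For rankings and several other constraints we determine it up to universal constants.

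## 1 Introduction

Multitask learning aims to compensate for scarce supervision by solving many related problems together. Often the relation is known in advance and concerns the outputs. Physical measurements obey conservation laws, for instance, and pairwise preferences should come from an ordering. Such relations are typically nonlinear.

Ciliberto, Rudi, Rosasco and Pontil [1] modeled them by a constraint set and derived a consistent estimator from the structured prediction framework of [2]. Their finite sample bound depends on the number of examples *per task*. It improves with the number of tasks only if the constraint set shrinks. Later work obtained gains from additional assumptions on the data, such as low rank [4], identical conditional distributions [5] or low noise [6, 7].

This paper asks how much can be gained from the constraint alone. Our main contribution is an estimator whose rate depends on the *total* number of examples and on the metric complexity of the constraint set. It pools the inputs of all tasks and uses a different amount of regularization at each resolution of the set. We complement it with a lower bound for linear losses that applies to each constraint set individually.

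## 2 Problem Formulation

Let $\mathcal X$ be a Polish space, $\mathcal Y$ a compact interval and $\mathcal C\subseteq\mathcal Y^T$ a nonempty compact set. As in [1], the tasks have distributions $\rho_t(x,y)=\rho_t(y|x)\rho_{\mathcal X}(x)$ with a common unknown marginal. We observe $n$ examples from each task, and all $N=nT$ examples are independent. If the sample sizes differ, $n$ is the smallest one and the other examples are discarded. For $f:\mathcal X\to\mathcal C$, the risk and the excess risk are

$$\mathcal E(f)=\frac1T\sum_{t=1}^T\int\ell(f_t(x),y)\,d\rho_t(x,y),\qquad \mathcal R(f)=\mathcal E(f)-\inf_{f':\mathcal X\to\mathcal C}\mathcal E(f').$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Background: the SELF Estimator and its Rate

We assume that $\ell(z,y)=\langle u(z),\psi(y)\rangle_{\mathcal H}$ for continuous maps $u,\psi$ into a separable Hilbert space $\mathcal H$. The Structure Encoding Loss Functions (SELF) of [1, 2] have this form with $u=V^*\psi$. Let $k$ be a measurable kernel on $\mathcal X$, with separable reproducing kernel Hilbert space $\mathcal G$ and feature map $\phi$. After rescaling, $\|\psi(y)\|_{\mathcal H}\le1$ and $k(x,x)\le1$.

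Throughout we make the regularity assumption of [1]: each $g_t^*(x)=\int\psi(y)\,d\rho_t(y|x)$ belongs to $\mathcal H\otimes\mathcal G$. Thus $g_t^*=G_t\phi$ for a Hilbert–Schmidt operator $G_t$. We let $R$ satisfy

$$\frac1T\sum_{t=1}^T\|G_t\|_{\rm HS}^2\le R^2.\tag{1}$$

No relation among the $G_t$ is assumed.

Equip $\mathcal H^T$ with the inner product $\langle a,a'\rangle=\frac1T\sum_t\langle a_t,a'_t\rangle_{\mathcal H}$ and its norm $\|\cdot\|$, and put $\|a\|_1=\frac1T\sum_t\|a_t\|_{\mathcal H}$. The unit balls of these norms are $B_2$ and $B_1$. Set $U(c)=(u(c_t))_t$ and $g^*=(g_t^*)_t$, so that

$$\mathcal E(f)=\int\langle U(f(x)),g^*(x)\rangle\,d\rho_{\mathcal X}(x).$$

The estimator of [1] learns each $g_t^*$ separately, by kernel ridge regression with parameter $\lambda=n^{-1/2}$. It then minimizes $\langle U(c),\widehat g(x)\rangle$ over $\mathcal C$. The main bound of [1] states that, with probability at least $1-8e^{-\tau}$,

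$$\mathcal R(\widehat f)\lesssim q\,\big(1+\max_t\|G_t\|_{\rm HS}\big)\,\tau^2\,n^{-1/4}\log T,\qquad q=2\sup_{c\in\mathcal C}\|U(c)\|.\tag{2}$$

## 3 Chaining for Nonlinear MTL

A coarse decision about $c$ involves few alternatives, and each comparison between them averages noise over many tasks. It therefore needs little regularization. Fine decisions involve many alternatives and need more regularization, but errors in them cost less. We now make this trade-off precise.

### 3.1 The Complexity of a Constraint Set

Let $J=\lceil\log_2T\rceil$, so that $T\le2^J<2T$.

**Definition 1 (Chains).** A *chain* on a bounded set $S\subset\mathcal H^T$ consists of maps $\pi_0,\dots,\pi_J:S\to\mathcal H^T$, where $\pi_j$ takes at most $2^{2^j-1}$ values. In particular, $\pi_0$ is constant. Put $\pi_{J+1}(a)=a$. The *links* of level $j$ are $\Delta_j(a)=\pi_{j+1}(a)-\pi_j(a)$, and the *cost* of the chain is

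$$\sup_{a\in S}\Big(\sum_{j=0}^J2^{j/2}\|\Delta_j(a)\|^2\Big)^{1/2}.$$

Let $\Gamma(S)$ be the infimum of the cost over all chains, and write $\Gamma(\mathcal C)=\Gamma(U(\mathcal C))$. For $r>0$, define

$$\Phi_r(\mathcal C)=\inf\big\{r\,\Gamma(S)+b\ :\ U(\mathcal C)\subseteq S+bB_1,\ b\ge0\big\}\ \le\ r\,\Gamma(\mathcal C).$$

The term $bB_1$ lets us ignore differences that affect few tasks, which matters when $n$ is small.

Covering numbers suffice to estimate $\Gamma$. Let $e_j(S)$ be the infimum of the radii $\varepsilon$ for which $2^{2^j-1}$ translates of $\varepsilon B_2$ cover $S$. Write $e_j(\mathcal C)=e_j(U(\mathcal C))$.

**Lemma 2.** *Every bounded set $S$ satisfies*

$$\tfrac12\max_{j\le J}2^{j/4}e_j(S)\le\Gamma(S)\le2\Big(\sum_{j=0}^J2^{j/2}e_j(S)^2\Big)^{1/2},\qquad\Gamma(S)\le(2T)^{1/4}\sup_{a\in S}\|a\|.$$

### 3.2 The Pooled Estimator

Fix $r\in(0,1]$. If $\Phi_r(\mathcal C)=0$, then $U(\mathcal C)$ is a single point and every predictor is optimal. Otherwise, before seeing the data, choose:

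- a set $S$, a radius $b$ and a chain on $S$ of cost $\widehat\Gamma$, with $U(\mathcal C)\subseteq S+bB_1$ and $r\widehat\Gamma+b\le2\Phi_r(\mathcal C)$;
- a finite set $\mathcal C_0\subseteq\mathcal C$ with $U(\mathcal C)\subseteq U(\mathcal C_0)+b_0B_1$, where $0<b_0\le\Phi_r(\mathcal C)$;
- for each $c\in\mathcal C_0$, a point $a(c)\in S$ with $\|U(c)-a(c)\|_1\le b$.

List all the examples as $(x_i,t_i,y_i)_{i=1}^N$, where $t_i$ is the task. Let $K$ be the $N\times N$ kernel matrix of all the inputs, and let $K_x=(k(x,x_i))_i$. At level $j$ we use the weights

$$\alpha^j(x)=(K+\mu_jI)^{-1}K_x,\qquad\mu_j=2^{j/2}r^{-2},\qquad s_j(x)^2=\sum_{i=1}^N\alpha^j_i(x)^2.$$

Write $[z]_M$ for $z$ clipped to $[-M,M]$. For $v\in\mathcal H^T$, we estimate $\langle v,g^*(x)\rangle$ by

$$\widehat L_j(x,v)=\sum_{i=1}^N\big[\alpha_i^j(x)\langle v_{t_i},\psi(y_i)\rangle_{\mathcal H}\big]_M,$$

with $M=2^{-j/2}s_j(x)\|v\|$ for $j<J$ and $M=\infty$ for $j=J$. The estimator is

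$$\widehat f_r(x)=\operatorname*{argmin}_{c\in\mathcal C_0}\ \sum_{j=0}^J\widehat L_j\big(x,\Delta_j(a(c))\big),\tag{3}$$

with ties broken in a fixed order.

**Remark 1 (Loss Trick).** If $S=U(\mathcal C)$ and the chain takes values in $S$, every link has the form $v=U(c')-U(c'')$. Then $\langle v_t,\psi(y)\rangle_{\mathcal H}=\ell(c'_t,y)-\ell(c''_t,y)$. In this case (3) needs only loss values and the lengths of the links.

## 4 Generalization Properties of the Pooled Estimator

Our first result holds for every loss, kernel and constraint set of Sec. 2. All proofs are in the Appendix.

**Theorem 3 (Upper Bound).** *For all $n,T\ge1$ and $r\in(0,1]$,*

$$\mathbb E\,\mathcal R(\widehat f_r)\lesssim\Big(1+\frac{R}{r^2\sqrt N}\Big)\Phi_r(\mathcal C).\tag{4}$$

*Moreover, let $r=N^{-1/4}$, a choice that does not require knowing $R$. For any $\tau\ge1$, with probability at least $1-2e^{-\tau}$,*

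$$\mathcal R(\widehat f_r)\lesssim(\tau+R\tau^{1/4})\,\Phi_r(\mathcal C)\le(\tau+R\tau^{1/4})\,\frac{\Gamma(\mathcal C)}{(nT)^{1/4}}.\tag{5}$$

Lemma 2 gives $\Gamma(\mathcal C)\le qT^{1/4}$. So (5) always yields the rate in (2) without the factor $\log T$, with $\tau$ in place of $\tau^2$, and with an average of the task norms in place of their maximum. When $\Gamma(\mathcal C)\lesssim q$, it gains a further factor $T^{1/4}$.

To study optimality, take $\mathcal Y=[-1,1]$ and the *linear loss* $\ell(z,y)=-zy$, with $u(z)=z$ and $\psi(y)=-y$. Up to a factor of two, its excess risk equals that of:

- the hinge loss, for any $\mathcal C\subseteq[-1,1]^T$;
- the 0-1 loss, when labels and predictions are signs;
- the square loss, when $\mathcal C$ lies on a sphere centered at the origin.

Let $k$ be the linear kernel on the unit ball of $\ell^2$. This is the worst case, since every kernel of Sec. 2 embeds into it. Let $\mathfrak M(\mathcal C)=\inf_{\widehat f}\sup_\rho\mathbb E\,\mathcal R(\widehat f)$, where the infimum is over all learning algorithms and the supremum is over all distributions satisfying (1). Define $\mathfrak M_{\max}(\mathcal C)\le\mathfrak M(\mathcal C)$ in the same way, under the stronger condition $\max_t\|G_t\|_{\rm HS}\le R$.

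**Theorem 4 (Minimax Risk).** *Consider the linear loss and any nonempty compact $\mathcal C\subseteq[-1,1]^T$. Let $n\ge1$, $1\le R\le\sqrt N$ and $r=(R^2/N)^{1/4}$.*

*(a) We have*

$$\frac{\Phi_r(\mathcal C)}{\log(2T)}\lesssim\mathfrak M(\mathcal C)\lesssim\Phi_r(\mathcal C).$$

*(b) If $n\ge R^2T^2$, then*

$$\frac{r\,\Gamma(\mathcal C)}{\sqrt{\log(2T)}}\lesssim r\max_{j\le J}2^{j/4}e_j(\mathcal C)\lesssim\mathfrak M(\mathcal C)\lesssim r\,\Gamma(\mathcal C).$$

*(c) For every $j\le J$, we have $\mathfrak M_{\max}(\mathcal C)\gtrsim e_j(\mathcal C)^2\min\{1,2^{j/4}r\}$.*

**Benefits of the Constraint.** In [1] the benefit of a relation is illustrated by a sphere of fixed Euclidean radius, for which $q=O(T^{-1/2})$. That gain is one of scale: with bounded labels, every predictor on such a sphere has excess risk $O(T^{-1/2})$. The sets below all have $q\asymp1$, so (2) does not distinguish among them.

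**Corollary 5.** *In the setting of Thm. 4,*

$$\mathfrak M(\mathcal C)\asymp\mathfrak M_{\max}(\mathcal C)\asymp\min\Big\{1,\Big(\frac{R^2m}{nT}\Big)^{1/4}\Big\}$$

*for the following sets and values of $m$.*

| Constraint set | $m$ |
|---|---|
| The cube $[-1,1]^T$ (no relation) | $T$ |
| Total orders of $D\ge2$ items, coded by $T=\binom D2$ pairwise signs | $D$ |
| $M\ge2$ sign vectors at mutual Hamming distance at least $T/4$ | $\log M$ |
| The curve $\{(\sin\pi ts)_{t=1}^T:s\in[0,1]\}$, with $T\ge2$ | $\log T$ |

For ranking with fixed $R$, the optimal rate is therefore $(nD)^{-1/4}$, whereas (2) gives $n^{-1/4}\log D$. The curve spans $\mathbb R^T$ and so imposes no linear relation. Yet it is almost as easy to learn as a single task with all $nT$ examples.

The gap between (2) and (5) is not just a matter of analysis.

**Example 1 (Separate Regressions are Suboptimal).** Take the linear loss and $\mathcal C=\{\pm(1,\dots,1)\}$. For every $n$ there are a kernel and a distribution common to all tasks, with $R=1$, for which the estimator in (2) satisfies $\liminf_{T\to\infty}\mathbb E\,\mathcal R(\widehat f)\ge n^{-1/4}/10$. On the same problem, Thm. 3 gives $O((nT)^{-1/4})$.

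The gain persists under the capacity conditions used in [3]. Let $\Sigma=\mathbb E\,\phi(x)\otimes\phi(x)$ and $\mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$.

**Proposition 6.** *In the setting of Sec. 2, let $\lambda_0,\dots,\lambda_J\ge1/N$. Run (3) with $\mu_j=N\lambda_j$, $S=U(\mathcal C)$, $b=0$, a chain built from covers of radii $2e_j(\mathcal C)$, and $b_0$ small enough. Then*

$$\mathbb E\,\mathcal R(\widehat f)\lesssim\sum_{j=0}^Je_j(\mathcal C)\Big(R^2\lambda_j+\frac{2^j\mathcal N(\lambda_j)}N\Big)^{1/2}.$$

For instance, suppose $R\lesssim1$ and $\mathcal N(\lambda)\lesssim\lambda^{-\gamma}$ with $0\le\gamma\le1$, and take $\lambda_j=(2^j/N)^{1/(1+\gamma)}$. By the entropy estimates of Appendix B, the rate for ranking is $(nD)^{-1/(2+2\gamma)}$. Bounding the tasks separately gives $n^{-1/(2+2\gamma)}$.

## 5 Connection to Previous Work

The analysis in [1] rests on the comparison inequality $\mathcal R(\widehat f)\le q\|\widehat g-g^*\|_{L^2}$. Applied to the cube in Cor. 5, this inequality shows that no method estimates $g^*$ faster than $n^{-1/4}$ under (1). No choice of surrogate estimator can therefore give Thm. 3 by that route.

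Later refinements use capacity and source conditions [3], sharper loss constants [6], margin conditions [6, 7], or approximate linear dependence among the $g_t^*$ [4]. The closest rate is due to Ciliberto, Bach and Rudi [5]. They also pool examples, and obtain $(n|P|)^{-1/4}$ for outputs made of $|P|$ weakly correlated parts. They assume that all parts share one conditional distribution, whereas ours may be unrelated. For linear optimization without inputs, Yang and Yuan [8, Prop. 2.1] show that the minimax regret over unrestricted Gaussian means is given by the Gaussian width of the feasible set. In our setting, regularization bias leads to a different functional.

Several tools are borrowed. The functional $\Gamma$ is a truncated form of Talagrand's $\gamma_{4,2}$ [9], and $\Phi_r$ has the shape of the decomposition in the Bernoulli theorem [10]. Adding robust mean estimates along a chain is the method of Bartl and Mendelson [11], and our analysis of clipping follows Catoni [12]. Tuning each level of a chain separately is familiar in online learning [13]. The exchangeability argument in Lemma 8 is that of Mourtada and Rosasco [14]. Lemma 9 uses the fractional covering argument of Chen et al. [15].

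## 6 Discussion

A constraint on the outputs lets tasks share their data even when their conditional distributions are unrelated. For linear losses, the extent of this sharing is determined by the metric geometry of the constraint set.

Three limitations remain. The characterization for general $\mathcal C$ has a logarithmic gap. The lower bounds concern linear losses, and curvature can allow faster rates, as for the square loss on a convex set. Finally, our results are statistical: we do not claim that a good chain can always be built, or (3) minimized, in polynomial time.

# Appendix

## A Theoretical Analysis

Besides textbook inequalities, we use the following three results.

- **Permanent inequality** [16, Eq. (1.4)]. If $\sigma$ is a uniform permutation of $\{1,\dots,N\}$ and $f_1,\dots,f_N\ge0$, then $\mathbb E\prod_if_i(\sigma(i))\le\prod_i\big(\mathbb Ef_i(\sigma(i))^2\big)^{1/2}$.
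- **Martingale inequality** [17, Thm. 3.5]. Suppose a martingale in a separable Hilbert space starts at $0$ and has increments of norm at most $d_i$. Then its final norm exceeds $s$ with probability at most $2\exp\big(-s^2/(2\sum_id_i^2)\big)$.
- **Sudakov minoration** (see [9]). For a bounded set $S$ in a Euclidean space, let $\mathrm w(S)=\mathbb E\sup_{a\in S}\langle\omega,a\rangle$, where $\omega$ is standard Gaussian for the given inner product. If $S$ contains $M$ points at mutual distance at least $\varepsilon$, then $\varepsilon\sqrt{\log M}\lesssim\mathrm w(S)$. Consequently $e_j(S)\lesssim2^{-j/2}\mathrm w(S)$.

### A.1 Chains and Covers

*Proof of Lemma 2.* We have $a-\pi_j(a)=\sum_{i\ge j}\Delta_i(a)$. By Cauchy–Schwarz, its norm is at most the cost of the chain times $(\sum_{i\ge j}2^{-i/2})^{1/2}\le2\cdot2^{-j/4}$. This gives the first inequality.

For the second, let $\pi_j$ send each point to a nearest center of an almost optimal cover. Then $\|\Delta_j(a)\|\le2e_j(S)$, up to an arbitrarily small error. For the last, take $\pi_0=\dots=\pi_J=0$. ∎

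### A.2 Generalization Bounds

The estimator does not depend on the order of the examples, so we list them in uniformly random order. The tasks have a common marginal, so the data then have the following law:

- $x_1,\dots,x_N$ are i.i.d. from $\rho_{\mathcal X}$;
- $(t_1,\dots,t_N)$ is an independent uniform arrangement of $n$ copies of each task;
- given these, the $y_i$ are independent with laws $\rho_{t_i}(\cdot|x_i)$.

In particular, the assignment of tasks can be treated as part of the noise.

Put $\bar g_j(x)=\sum_i\alpha_i^j(x)g^*(x_i)$. Let $W(x)$ be the least $w\ge0$ such that

$$|\widehat L_j(x,v)-\langle v,\bar g_j(x)\rangle|\le w\,2^{j/2}s_j(x)\|v\|\tag{6}$$

for all $j\le J$ and all links $v=\Delta_j(a(c))$ with $c\in\mathcal C_0$. Both sides of (6) vanish if $s_j(x)\|v\|=0$.

**Lemma 7 (Noise).** *For every $x$ and any positive $\mu_0,\dots,\mu_J$, we have $\mathbb E[e^{W(x)/8}\mid x_1,\dots,x_N]\lesssim1$.*

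*Proof.* Condition on the inputs and omit $x$ from the notation. It suffices to show that $\mathbb P(W>w)\le5e^{-w/4}$ for $w\ge11$.

*Levels $j<J$.* Fix a link $v$ with $M=2^{-j/2}s_j\|v\|>0$, and put $\zeta_i=\alpha_i^j\langle v_{t_i},\psi(y_i)\rangle_{\mathcal H}/M$. Each $t_i$ is uniform, so

$$\sum_i\mathbb E\zeta_i=\langle v,\bar g_j\rangle/M,\qquad\sum_i\mathbb E\zeta_i^2\le s_j^2\|v\|^2/M^2=2^j.$$

Also $\widehat L_j(v)=M\sum_i[\zeta_i]_1$, and $e^{[z]_1}\le1+z+z^2$ for all real $z$. Apply the permanent inequality to $f_i(t)=\mathbb E[e^{[\zeta_i]_1/2}\mid t_i=t]$, and then Jensen's inequality. This gives

$$\mathbb E\,e^{\widehat L_j(v)/(2M)}\le\prod_i\big(\mathbb E\,e^{[\zeta_i]_1}\big)^{1/2}\le\exp\Big(\frac{\langle v,\bar g_j\rangle}{2M}+2^{j-1}\Big).$$

The same holds for $-v$. The right side of (6) equals $w2^jM$, so by Markov's inequality (6) fails with probability at most $2\exp(-2^{j-1}(w-1))$.

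There are at most $8^{2^j}$ links of level $j$, and $(w-1)/2-\log8\ge w/4$. The total failure probability over $j<J$ is thus at most $\sum_{j\ge0}2e^{-2^jw/4}\le3e^{-w/4}$.

*Level $J$.* Let $\xi_i\in\mathcal H^T$ equal $T\psi(y_i)$ in coordinate $t_i$ and zero elsewhere. Then $\|\xi_i\|\le\sqrt T$ and $\mathbb E\xi_i=g^*(x_i)$. With $\widehat g=\sum_i\alpha_i^J\xi_i$, we have $\widehat L_J(v)=\langle v,\widehat g\rangle$ and $\mathbb E\widehat g=\bar g_J$.

Reveal the pairs $(t_i,y_i)$ in decreasing order of $|\alpha_i^J|$. Given the past, two possible outcomes at position $i$ leave multisets of tasks that differ in at most one element. Their continuations can therefore be coupled to agree, in both task and label, at all but at most one later position. The resulting values of $\widehat g$ differ by at most $4\sqrt T|\alpha_i^J|$. This bounds the corresponding increment of the Doob martingale of $\widehat g$.

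Since $2^J\ge T$, the martingale inequality gives

$$\mathbb P\big(\|\widehat g-\bar g_J\|>w2^{J/2}s_J\big)\le2e^{-w^2/32}\le2e^{-w/4}.$$

Outside this event, (6) holds at level $J$ for every $v$. ∎

Next define the biases

$$\beta_j(x)=\|g^*(x)-\bar g_j(x)\|,\qquad\beta(x)^2=\sum_{j=0}^J2^{-j/2}\beta_j(x)^2.$$

The following lemma controls all the levels together. This is why no logarithm appears in Thm. 3.

**Lemma 8 (Weights and Bias).** *Let $\mu_j=2^{j/2}r^{-2}$ with $r\le1$.*

1. *For every $x$, $\sum_j2^{j/2}s_j(x)^2\le7r^2$.*
2. *$\mathbb E\int\beta^2d\rho_{\mathcal X}\le28R^2/(r^2N)$.*
3. *If $r=N^{-1/4}$ and $\tau\ge1$, then $\int\beta^2d\rho_{\mathcal X}\le15R^2r^2\sqrt\tau$ with probability at least $1-e^{-\tau}$.*

*Proof.* Let $A=\sum_i\phi(x_i)\otimes\phi(x_i)$, and let $G:\mathcal G\to\mathcal H^T$ have components $G_t$. By (1), $\|G\|_{\rm HS}\le R$. Write $\phi=\phi(x)$. Since $\alpha_i^j(x)=\langle\phi(x_i),(A+\mu_j)^{-1}\phi\rangle$, we have

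$$s_j(x)^2=\langle\phi,A(A+\mu_j)^{-2}\phi\rangle,\qquad\beta_j(x)=\mu_j\|G(A+\mu_j)^{-1}\phi\|.$$

For $p>0$, summing two geometric series gives

$$\sum_j\frac{\mu_jp}{(p+\mu_j)^2}\le\sum_j\min\Big\{\frac{\mu_j}p,\frac p{\mu_j}\Big\}\le\frac2{1-2^{-1/2}}<7.\tag{7}$$

As $2^{j/2}=r^2\mu_j$, part 1 follows by spectral calculus.

For part 2, draw $x\sim\rho_{\mathcal X}$ independently and put $A'=A+\phi\otimes\phi$. The Sherman–Morrison formula gives

$$(A+\mu)^{-1}\phi=\big(1+\langle\phi,(A+\mu)^{-1}\phi\rangle\big)(A'+\mu)^{-1}\phi.\tag{8}$$

The scalar factor is at most $2$ when $\mu\ge1$. The $N+1$ inputs are exchangeable, so

$$\mathbb E\,\beta_j(x)^2\le\frac{4\mu_j^2}{N+1}\,\mathbb E\operatorname{tr}\big(GA'(A'+\mu_j)^{-2}G^*\big).\tag{9}$$

Now use $\beta^2=r^{-2}\sum_j\beta_j^2/\mu_j$ and (7).

For part 3, let $\varepsilon=\|A-N\Sigma\|_{\rm HS}$. Its mean is at most $\sqrt N$, and changing one input changes it by at most $\sqrt2$. By McDiarmid's inequality, $\varepsilon\le2\sqrt{\tau N}$ with probability at least $1-e^{-\tau}$. Using $N\Sigma\preceq A+\varepsilon I$, then (7), and $\sum_j\mu_j^{-1}\le4r^2$, we get

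$$\int\beta^2d\rho_{\mathcal X}=\frac1{r^2}\sum_j\mu_j\operatorname{tr}\big(G(A+\mu_j)^{-1}\Sigma(A+\mu_j)^{-1}G^*\big)\le\frac{R^2}{r^2N}(7+4\varepsilon r^2).$$

Substituting $r=N^{-1/4}$ completes the proof. ∎

*Proof of Thm. 3.* Let $\widehat L(x,c)$ be the objective in (3). For $c\in\mathcal C_0$,

$$U(c)-\pi_0=\sum_j\Delta_j(a(c))+\big(U(c)-a(c)\big).$$

Since $\|g_t^*(x)\|_{\mathcal H}\le1$, every $v$ satisfies $|\langle v,g^*(x)\rangle|\le\|v\|_1$. Combining this with (6), Cauchy–Schwarz and part 1 of Lemma 8 gives

$$\begin{aligned}|\widehat L(x,c)-\langle U(c)-\pi_0,g^*(x)\rangle|&\le b+\sum_j\|\Delta_j(a(c))\|\big(W(x)2^{j/2}s_j(x)+\beta_j(x)\big)\\&\le b+\widehat\Gamma\big(\sqrt7\,r\,W(x)+\beta(x)\big).\end{aligned}\tag{10}$$

The point $\pi_0$ does not depend on $c$. Hence $\widehat f_r(x)$ minimizes $\langle U(c),g^*(x)\rangle$ over $\mathcal C_0$ up to twice this error. Passing from $\mathcal C_0$ to $\mathcal C$ costs at most $b_0$. With $\overline W=\int W\,d\rho_{\mathcal X}$, we obtain

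$$\mathcal R(\widehat f_r)\le b_0+2b+2\widehat\Gamma\big(\sqrt7\,r\overline W+\|\beta\|_{L^2}\big)\lesssim\Phi_r(\mathcal C)\big(1+\overline W+\|\beta\|_{L^2}/r\big).$$

Lemma 7 and Jensen's inequality give $\mathbb Ee^{\overline W/8}\lesssim1$. So $\mathbb E\overline W\lesssim1$, and $\overline W\lesssim\tau$ with probability at least $1-e^{-\tau}$. Parts 2 and 3 of Lemma 8 now give (4) and (5). ∎

*Proof of Prop. 6.* Here $\|\Delta_j\|\le4e_j(\mathcal C)$ and $\mu_j\ge1$. By (9), $\mathbb E\beta_j(x)^2\le R^2\lambda_j$. Also $s_j(x)^2\le\langle\phi,(A+\mu_j)^{-1}\phi\rangle$. By (8), exchangeability and the concavity of $A'\mapsto\operatorname{tr}A'(A'+\mu_j)^{-1}$,

$$\mathbb E\,s_j(x)^2\le\frac2{N+1}\,\mathbb E\operatorname{tr}A'(A'+\mu_j)^{-1}\le\frac{2\mathcal N(\lambda_j)}N.$$

Insert these bounds in the first line of (10). By Lemma 7, the conditional mean of $W(x)$ given the inputs is bounded, and we conclude as in the preceding proof. ∎

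### A.3 Minimax Lower Bounds

We now work in the setting of Thm. 4, where $\mathcal H^T=\mathbb R^T$ and $U(\mathcal C)=\mathcal C$. The plan is to turn any good learning algorithm into a decomposition of $\mathcal C$ of the kind that defines $\Phi_r$.

Put $r_j=2^{j/4}r$. We treat the two minimax risks together:

- for $\mathfrak M$, let $\Theta_j=\{\theta:\|\theta\|\le r_j,\ \max_t|\theta_t|\le1\}$;
- for $\mathfrak M_{\max}$, let $\Theta_j=\{\theta:\max_t|\theta_t|\le\min(1,r_j)\}$.

Let $\eta$ be any number larger than the risk under consideration, and put $|v|_j=\max_{\theta\in\Theta_j}\langle\theta,v\rangle$.

Given a finitely supported probability $\nu_j$ on $\mathcal C$, let $\mathcal Q_j$ be the set of probabilities $Q\le\exp(2^{j+1})\nu_j$. Their means form a compact convex set

$$Z_j=\{\mathbb E_{c\sim Q}\,c\ :\ Q\in\mathcal Q_j\}.$$

**Lemma 9.** *There are finitely supported probabilities $\nu_0,\dots,\nu_J$ on $\mathcal C$, with $\nu_0$ a point mass, such that $\min_{z\in Z_j}|c-z|_j\le16\eta$ for all $c\in\mathcal C$ and $j\le J$.*

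*Proof.* Fix $j$ and an algorithm whose worst-case expected excess risk is at most $\eta$. Write $\operatorname{reg}(\theta,c)=\max_{c'\in\mathcal C}\langle\theta,c'-c\rangle$.

*A family of problems.* Let $d=\lceil R^2/r_j^2\rceil$. Since $R^2/r_j^2=R\sqrt{N/2^j}\ge2^{-1/2}$, we have $d\le4R^2/r_j^2$. Let $\rho_{\mathcal X}$ be uniform on orthonormal vectors $x^1,\dots,x^d$. Given $\theta^1,\dots,\theta^d\in\Theta_j$, let the label of task $t$ at $x^l$ be a sign with mean $\theta^l_t/2$.

Then $\|G_t\|_{\rm HS}^2=\sum_l(\theta_t^l)^2/4$, so the problem belongs to the relevant class. Its excess risk is

$$\mathcal R(f)=\frac1{2d}\sum_{l=1}^d\operatorname{reg}(\theta^l,f(x^l)).$$

A sign of mean $m$ has Kullback–Leibler divergence at most $m^2$ from a fair sign. So the divergence of the data law from the law obtained by replacing $\theta^l$ with $0$ is at most

$$\frac nd\sum_t\frac{(\theta_t^l)^2}4\le\frac{Nr_j^4}{4R^2}=\frac{2^j}4.\tag{11}$$

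Draw $\theta^1,\dots,\theta^d$ independently from a finitely supported prior $\Pi$ on $\Theta_j$. For some $l$, the pair $\theta=\theta^l$, $\widehat c=\widehat f(x^l)$ satisfies

$$\mathbb E\operatorname{reg}(\theta,\widehat c)\le2\eta.\tag{12}$$

*The case $j=0$.* Let $\Pi$ be uniform on $\{\pm\vartheta\}$, where $\vartheta\in\Theta_0$. By (11), Pinsker's inequality and the triangle inequality, the data laws given $\theta=\vartheta$ and $\theta=-\vartheta$ are within $2/\sqrt8<3/4$ in total variation. For every $c$,

$$\operatorname{reg}(\vartheta,c)+\operatorname{reg}(-\vartheta,c)=\max_{c',c''\in\mathcal C}\langle\vartheta,c'-c''\rangle.$$

The left side of (12) is therefore at least one eighth of this maximum. Hence $|c'-c''|_0\le16\eta$ for all $c',c''\in\mathcal C$, and any point mass serves as $\nu_0$.

*The case $j\ge1$.* Let $F$ be a finite $\eta/2$-net of $\Theta_j$, and let $\Pi$ be any prior on $F$. By (12), the event $\operatorname{reg}(\theta,\widehat c)\le4\eta$ has probability at least $1/2$.

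If the data are instead generated with $\theta^l$ replaced by $0$, then $\widehat c$ is independent of $\theta$. The same event then has probability at most

$$p=\max_{c\in\mathcal C}\Pi\{\theta:\operatorname{reg}(\theta,c)\le4\eta\}.$$

The data processing inequality and (11) give $\frac12\log(1/p)-\log2\le2^j/4$. Thus $p\ge\exp(-2^{j+1})$, whatever the prior.

Only finitely many subsets of $F$ occur in the definition of $p$. By the minimax theorem for matrix games, there is a finitely supported $\nu_j$ such that

$$\nu_j\{c:\operatorname{reg}(\theta,c)\le4\eta\}\ge\exp(-2^{j+1})\qquad\text{for all }\theta\in F.$$

Since $\operatorname{reg}(\cdot,c)$ is 2-Lipschitz, this holds for all $\theta\in\Theta_j$ with $5\eta$ in place of $4\eta$.

Conditioning $\nu_j$ on this set of nearly optimal points gives an element of $\mathcal Q_j$. Hence every $c\in\mathcal C$ satisfies $\max_{\theta\in\Theta_j}\min_{z\in Z_j}\langle\theta,c-z\rangle\le5\eta$. Both sets are compact and convex, so the maximum and the minimum can be exchanged. ∎

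**Lemma 10.** *Let $I\le J$, and suppose that $\mathcal C\subseteq Z_j+\delta_jB_2+bB_1$ for all $j\le I$. Then $\mathcal C\subseteq S+(I+1)bB_1$ for a bounded set $S$ satisfying*

$$e_i(S)\lesssim\sum_{j=0}^I\delta_j\min\{1,2^{(j-i)/2}\}\qquad\text{for all }i\le I.$$

*Proof.* For $j<I$ and $c\in\mathcal C$, choose $v_j(c)\in\delta_jB_2$ with $c-v_j(c)\in Z_j+bB_1$. Define

$$S_j=\{\mathbb E_Q\,v_j(c):Q\in\mathcal Q_{j+1}\}\subseteq\delta_jB_2,\qquad S_I=\delta_IB_2.$$

Since $Z_j+bB_1$ is convex, $Z_{j+1}\subseteq Z_j+S_j+bB_1$. Iterating gives the required inclusion with $S=Z_0+S_0+\dots+S_I$. Recall that $Z_0$ is a single point.

We next bound the Gaussian width of $S_j$ for $j<I$. For $s>0$ and $Q\in\mathcal Q_{j+1}$,

$$e^{s\langle\omega,\mathbb E_Qv_j(c)\rangle}\le\mathbb E_Q\,e^{s\langle\omega,v_j(c)\rangle}\le\exp(2^{j+2})\,\mathbb E_{\nu_{j+1}}e^{s\langle\omega,v_j(c)\rangle}.$$

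Take the supremum over $Q$ and then the expectation over $\omega$. Jensen's inequality gives $s\,\mathrm w(S_j)\le2^{j+2}+s^2\delta_j^2/2$. Optimizing over $s$ yields $\mathrm w(S_j)\le3\cdot2^{j/2}\delta_j$.

Gaussian width is additive over sums of sets, so Sudakov minoration gives

$$e_i\Big(\sum_{j<i}S_j\Big)\lesssim\sum_{j<i}2^{(j-i)/2}\delta_j.$$

The remaining sum $\sum_{j\ge i}S_j$ lies in a ball of radius $\sum_{j\ge i}\delta_j$. Adding the two radii proves the claim. ∎

*Proof of Thm. 4.* The upper bounds follow from (4), since $R/(r^2\sqrt N)=1$. For each lower bound, we prove the inequality with $\eta$ in place of the risk and then let $\eta$ decrease to that risk.

*(a)* The support function of the intersection defining $\Theta_j$ is the infimal convolution of the two support functions:

$$|v|_j=\min\{r_j\|v'\|+\|v''\|_1:v=v'+v''\}.\tag{13}$$

By Lemma 9, we may apply Lemma 10 with $I=J$, $\delta_j=16\eta/r_j$ and $b=16\eta$. Summing two geometric series gives $e_i(S)\lesssim2^{-i/4}\eta/r$ for all $i\le J$. By Lemma 2, $r\,\Gamma(S)\lesssim\sqrt{J+1}\,\eta$. Therefore

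$$\Phi_r(\mathcal C)\le r\,\Gamma(S)+16(J+1)\eta\lesssim\eta\log(2T).$$

*(b)* If $n\ge R^2T^2$, then $r_j^4\le2R^2/n\le2/T^2$. Since $\|v\|\le\sqrt T\|v\|_1$, (13) gives $r_j\|v\|\le2|v|_j$. So Lemma 10 applies with $I=J$, $\delta_j=32\eta/r_j$ and $b=0$. Now $\mathcal C\subseteq S$, and hence $r\,2^{i/4}e_i(\mathcal C)\lesssim\eta$ for all $i\le J$. The leftmost inequality in (b) follows from Lemma 2.

*(c)* Here $|v|_j=\min(1,r_j)\|v\|_1$. Both $\mathcal C$ and $Z_j$ lie in $[-1,1]^T$, so $\|c-z\|^2\le2\|c-z\|_1$. Fix $i\le J$ and apply Lemma 10 with $I=i$, $b=0$ and $\delta_j^2=32\eta/\min(1,r_j)$. For $j\le i$ we have $\delta_j\le2^{(i-j)/8}\delta_i$. Hence $e_i(\mathcal C)\lesssim\delta_i$, which is the claim. ∎

## B Computations for the Examples

*Proof of Cor. 5.* We use two observations about sets $\mathcal C\subseteq[-1,1]^T$.

*Upper bounds.* Suppose that, for some $m'\ge1$ and all $\varepsilon\le1$, the set $\mathcal C$ is covered by at most $(2/\varepsilon)^{m'}$ balls of radius $\varepsilon$. Then $e_j(\mathcal C)\le4\cdot2^{-2^j/m'}$, and Lemma 2 gives $\Gamma(\mathcal C)\lesssim m'^{1/4}$. The excess risk never exceeds $2$, so $\mathfrak M\lesssim\min\{1,m'^{1/4}r\}$.

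*Lower bounds.* Suppose that $\mathcal C$ contains $M\ge2$ points at mutual distance at least $1/2$. Take the largest $j\le J$ with $2^{2^j-1}<M$. Then $e_j(\mathcal C)\ge1/4$ and $2^j\gtrsim\min(T,\log M)$. By Thm. 4(c), $\mathfrak M_{\max}\gtrsim\min\{1,\min(T,\log M)^{1/4}r\}$.

In each case $m\lesssim T$, so it remains to check that $m'\lesssim m\lesssim\log M$. We use the Gilbert–Varshamov bound: there are at least $e^{p/8}$ binary strings of length $p$ at mutual Hamming distance at least $p/4$.

*Cube and sign vectors.* For the cube, a grid gives $m'=T$, and the Gilbert–Varshamov bound gives the packing. For the $M$ sign vectors, take $m'=\log_2M$ and use the set itself as the packing.

*Total orders.* Cut an order into $h=\lceil4/\varepsilon^2\rceil$ consecutive groups of size at most $\lceil D/h\rceil$. Two orders with the same groups disagree on at most $D(\lceil D/h\rceil-1)/2\le T/h$ pairs. They are therefore within distance $\varepsilon$. There are at most $h^D\le(2/\varepsilon)^{3D}$ groupings, so $m'=3D$.

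For the packing, let $p=\lfloor D/2\rfloor$ and keep $D-p$ items together as a fixed block. Place each other item before or after the block according to a binary string. Strings at Hamming distance at least $p/4$ give orders that disagree on at least $p(D-p)/4\ge T/8$ pairs.

*Curve.* The parametrization is $\pi T$-Lipschitz, so we may take $m'=\log_2(2+\pi T)$. The $T$ points with $s=l/(T+1)$, $1\le l\le T$, form the discrete sine basis. They are orthogonal with squared norm $(T+1)/(2T)$, and hence at mutual distance at least $1$. ∎

*Proof of Example 1.* Let $\lambda=n^{-1/2}$, $\varepsilon=\lambda/10$ and $\delta=\sqrt\varepsilon/3$. Take $\rho_{\mathcal X}$ uniform on $\{0,1\}$ and $k(x,x')=1-\varepsilon\mathbf 1_{x\ne x'}$. In every task, the label is a sign with mean $-\delta$ at $0$ and $2\delta$ at $1$. The kernel matrix of the two points has smallest eigenvalue $\varepsilon$, so $\|G_t\|_{\rm HS}^2\le5\delta^2/\varepsilon\le1$.

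Consider one task, and let $p_0,p_1$ be the empirical frequencies of its inputs. At the test point $0$, ridge regression gives weight $w_x/n$ to each example with input $x$, where

$$(p_0+\lambda)w_0+(1-\varepsilon)p_1w_1=1,\qquad(1-\varepsilon)p_0w_0+(p_1+\lambda)w_1=1-\varepsilon.$$

With $\varepsilon'=2\varepsilon-\varepsilon^2\le\lambda/5$, the solution satisfies

$$w_0=\frac{\lambda+\varepsilon'p_1}{\lambda+\lambda^2+\varepsilon'p_0p_1}\le\frac{1.2}{1+\lambda},\qquad w_1=\frac{(1-\varepsilon)\lambda}{\lambda+\lambda^2+\varepsilon'p_0p_1}\ge\frac{0.85}{1+\lambda}.$$

The weighted sum of this task's labels therefore has mean

$$\delta\,\mathbb E[2p_1w_1-p_0w_0]\ge\frac{\delta}{4(1+\lambda)}>0.$$

The estimator of [1] predicts the sign of the total of these $T$ i.i.d. sums. By the law of large numbers, it predicts $+(1,\dots,1)$ at $x=0$ with probability tending to one. On that event its excess risk is at least $\delta\ge n^{-1/4}/10$.

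On the other hand, $e_0(\mathcal C)=1$ and $e_j(\mathcal C)=0$ for $j\ge1$. So $\Gamma(\mathcal C)\le2$ by Lemma 2, and Thm. 3 gives the rate $(nT)^{-1/4}$. ∎
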